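# A Linear Bound on the Number of Pivots between Extreme Points of the Subtour Elimination Polytope of the STSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Subtour Elimination Problem (SEP) is the standard linear programming relaxation of the Symmetric Travelling Salesman Problem (STSP). Its polytope has exponentially many facets, and its extreme points can be highly degenerate or have exponentially large denominators. Every extreme point is determined by a laminar cobasis, and several operations are known which build some extreme points out of others.

We show that exchanging one constraint of a laminar cobasis at a time generates all extreme points in linearly many steps. For the complete graph on $n\ge5$ vertices, any two feasible laminar cobases are joined by at most $275n$ pivots, degenerate ones included, and the SEP polytope has diameter at most $269n$. The pivots need not improve a given objective. The order of the pivot bound is best possible: for $n\ge12$ divisible by 6, some extreme point is at least $n/6$ pivots from every tour. For the diameter we prove a logarithmic lower bound, for large $n$ divisible by 6.

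## § 1. Introduction

The *Symmetric Travelling Salesman Problem* (STSP) asks for a cheapest Hamiltonian cycle, or *tour*, in the complete graph $K_n=(V,E)$. Much of the work on it starts from the linear programming relaxation known as the *Subtour Elimination Problem* (SEP), and so depends on the extreme points of the associated polytope $S^n$. For example, the exact integrality gap of the metric STSP has been found for small $n$ by listing these points ([1], [3], [6]).

One way to understand the extreme points is to ask how they arise from simpler ones. Boyd and Elliott-Magwood [3] give two operations for this purpose, edge-splitting and the insertion of an odd cycle. Neither creates a new denominator, so they cannot produce everything. The remaining points are found in [3] by an exhaustive pairing of graphs with laminar families of cuts. Such a pairing describes a *laminar cobasis*, and every extreme point has one [7].

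The most elementary operation on a cobasis is a *pivot*, which exchanges one constraint for another. How many pivots are needed to get from a tour to an arbitrary extreme point? Counting only the pivots that move the point leads to the *diameter* of $S^n$, the largest distance between two extreme points in the graph of the polytope.

The convex hull of the tours has diameter at most 4 [13], but we know of no polynomial bound for $S^n$ in the literature. The general bound of Kalai and Kleitman [9] depends on the number of facets. The bound for lattice polytopes [10] depends on the denominators, which Pritchard [12] showed can be exponential. Two recent results do not apply either. Sanità [14] obtains polynomial sequences of improving pivots, degenerate ones included, for 0/1-polytopes. Natura [11] obtains a strongly polynomial bound for circuit walks, which may leave the edges of the polytope.

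In this paper we prove that $O(n)$ pivots always suffice, and that this order is best possible. The difficulty is that one pivot may change the values of edges throughout the graph. We make no attempt to control these values. In Section 2 we show that a local move can be imitated, in its effect on the cobasis, by at most three pivots. In Section 3 we show that there is always a place where a bounded number of such moves makes progress, which leads to a tour within $134n$ pivots. In Section 4 we deduce that any two laminar cobases are joined by at most $275n$ pivots and that $S^n$ has diameter at most $269n$. There we also give the lower bounds. The plan of fixing the solution piece by piece is familiar from the linear bound for transportation polytopes [5], where the pivots themselves have a simple combinatorial description.

The rest of this section fixes notation. Throughout, $n\ge5$. For $U\subset V$, let $\delta(U)$ be the set of edges with exactly one end in $U$. We write $x(F)=\sum_{e\in F}x_e$, and $x(X:Y)$ for the sum over the edges between disjoint vertex sets $X$ and $Y$. The unit vector of an edge $e$ is $\chi^e$, and the support of $x$ is $E_x$. The polytope $S^n\subset\mathbf R^E$ is defined by

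$$
\begin{array}{lll}
(1.1)\quad & x(\delta(v))=2 & \text{for all } v\in V,\\
(1.2) & x(\delta(U))\ge2 & \text{for all } U\subset V \text{ with } 2\le|U|\le n-2,\\
(1.3) & x_e\ge0 & \text{for all } e\in E.
\end{array}
$$

These imply $x_e\le1$. We reserve the word *constraint* for (1.2) and (1.3), and name a constraint by its cut $\delta(U)$ or its edge $e$. The two *shores* $U$ and $V\setminus U$ give the same constraint. Two cuts *cross* if each shore of one meets each shore of the other. A family of cuts is *cross-free* if no two of them cross. Such a family contains at most $n-3$ constraints (1.2).

Let $\mathcal D=\{d\in\mathbf R^E: d(\delta(v))=0\text{ for all }v\in V\}$, a space of dimension $N=|E|-n$. The left-hand side of a constraint $g$ is a linear function $g(\cdot)$ on $\mathcal D$. Independence, span and rank of constraints refer to these functions.

A *cobasis* for $x\in S^n$ is a set $\mathcal B$ of $N$ independent constraints that are tight at $x$. Thus all our cobases are feasible, and $x$ is the extreme point that $\mathcal B$ determines. An edge is *basic* if its constraint (1.3) is not in $\mathcal B$. All edges of $E_x$ are basic. The cobasis is *laminar* if its cuts are cross-free.

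A *pivot* passes from a laminar cobasis $\mathcal B$ to another laminar cobasis $\mathcal B-h+g$. We say that $h$ *leaves* and $g$ *enters*. The two extreme points lie on a face of dimension at most 1, so they are equal or adjacent.

## § 2. Results on pivoting among laminar cobases

We start with a known result.

**Theorem 2.1** (Cornuéjols et al. [7]). *For every $x\in S^n$, the constraints tight at $x$ are spanned by the tight non-negativity constraints together with a cross-free family of tight cuts. In particular, every extreme point has a laminar cobasis.* □

The next lemma is a standard uncrossing argument, as used for instance in [12, Proposition 10].

**Lemma 2.2.** *Let $\mathcal L$ be a cross-free family of cuts. Suppose that $y$ satisfies (1.1) and (1.3), is tight for $\mathcal L$, and satisfies every cut constraint that crosses no member of $\mathcal L$. Then $y\in S^n$.*

*Proof.* Otherwise choose a violated cut $\delta(U)$ that crosses as few members of $\mathcal L$ as possible. It crosses some $\delta(X)\in\mathcal L$. By submodularity,
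$$y(\delta(U\cap X))+y(\delta(U\cup X))\le y(\delta(U))+2<4.$$
After complementing both $U$ and $X$ if necessary, $y(\delta(U\cap X))<2$. By (1.1), this is again a violated constraint (1.2).

Consider a member of $\mathcal L$ that crosses $\delta(U\cap X)$. It has a shore $R$ inside $X$ or inside $V\setminus X$. Since $R$ meets $U\cap X$, we have $R\subseteq X$. Thus $R$ meets both shores of $\delta(U)$, and so does $V\setminus R\supseteq V\setminus X$. Hence this member also crosses $\delta(U)$. As $\delta(X)$ does not cross $\delta(U\cap X)$, this contradicts the choice of $U$. □

For a cobasis $\mathcal B$ and $h\in\mathcal B$, let $r_h\in\mathcal D$ be the vector with $h(r_h)=1$ on which all other members of $\mathcal B$ vanish.

**Lemma 2.3.** *For every laminar cobasis $\mathcal B$ and every $h\in\mathcal B$, there is a pivot in which $h$ leaves and a constraint $g$ with $g(r_h)<0$ enters.*

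*Proof.* Let $x$ be the extreme point of $\mathcal B$. Let $\mathcal G$ consist of the non-negativity constraints and the cuts that cross no cut of $\mathcal B-h$. By Lemma 2.2, the point $x+\lambda r_h$ lies in $S^n$ exactly when it satisfies $\mathcal G$. Since $S^n$ is bounded, there is a largest such $\lambda\ge0$, and some $g\in\mathcal G$ with $g(r_h)<0$ is tight there. The set $\mathcal B-h+g$ is independent, and so it is a laminar cobasis for that point. □

Lemma 2.3 lets us choose the leaving constraint but not the entering one. The next theorem gives the control we need. Relative to a vector $d\in\mathcal D$, call a constraint $g$ *rising*, *neutral* or *falling* according as $g(d)$ is positive, zero or negative.

**Theorem 2.4.** *Let $\mathcal B$ be a laminar cobasis and let $0\ne d\in\mathcal D$. Let $\mathcal R$ be a set of at most three rising constraints that includes every non-neutral member of $\mathcal B$. Then at most $|\mathcal R|$ pivots, in which only members of $\mathcal R$ leave, lead to a laminar cobasis containing a non-neutral constraint that is not in $\mathcal R$.*

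*Proof.* We have
$$d=\sum_{h\in\mathcal B\cap\mathcal R}h(d)\,r_h,\tag{2.1}$$
and all the coefficients are positive. In particular $j=|\mathcal B\cap\mathcal R|\ge1$. We show by induction that $j$ pivots suffice.

If $j=1$, let the only member $h$ of $\mathcal B\cap\mathcal R$ leave, using Lemma 2.3. Since $d$ is a positive multiple of $r_h$, the entering constraint is falling, and we are done.

If $j\ge2$, at most one member of $\mathcal R$ lies outside $\mathcal B$. If there is such a member $f$, then $f(d)>0$, so by (2.1) we can choose $h\in\mathcal B\cap\mathcal R$ with $f(r_h)>0$. Otherwise choose $h\in\mathcal B\cap\mathcal R$ arbitrarily. In both cases every member of $\mathcal R$ is non-negative on $r_h$. So when $h$ leaves by Lemma 2.3, the entering constraint is not in $\mathcal R$. If it is non-neutral we are done. If it is neutral, the hypotheses hold again with $j-1$ in place of $j$. □

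We will apply Theorem 2.4 to only one kind of vector. For distinct vertices $p,q,w,w'$, the *switch from $pw,qw'$ to $pq,ww'$* is
$$d=\chi^{pq}+\chi^{ww'}-\chi^{pw}-\chi^{qw'}\in\mathcal D.\tag{2.2}$$
For this vector, a cut is rising if it separates $\{p,w\}$ from $\{q,w'\}$, falling if it separates $\{p,q\}$ from $\{w,w'\}$, and neutral otherwise.

## § 3. Results on the structure and reduction of laminar cobases

We will reach a tour by growing paths of edges of value 1. The first task is to describe how a cobasis keeps such paths in place.

Say that a laminar cobasis $\mathcal B$ *holds* a vertex set $C$ if $\delta(C)\in\mathcal B$ or $|C|\in\{1,n-1\}$. In that case, any cut of $\mathcal B$ that separates two vertices of $C$ has a shore contained in $C$.

Let $\mathcal P$ be a set of $m\ge2$ vertex-disjoint paths covering $V$. A single vertex counts as a path with one end, and we use the same letter for a path and its vertex set. A *link* is an edge joining ends of two different paths. A constraint is *inner* if it is the non-negativity constraint of an edge that is not a link, or a cut with a shore contained in one path. We call $\mathcal P$ a *path system* for $\mathcal B$ if

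1. $\mathcal B$ holds every path of $\mathcal P$, and
2. every $y\in S^n$ that is tight for all inner constraints of $\mathcal B$ has $y_e=1$ on all edges of the paths.

The $n$ single vertices form a path system for any laminar cobasis. A path system survives any pivot in which no inner constraint leaves.

Let $y$ be as in condition 2, for example the extreme point of $\mathcal B$. The interior vertices of the paths meet no further edges of $E_y$, so all edges of $E_y$ between different paths are links. Also $y(\delta(P))=2$ for every path $P$. If $P$ has two ends, each of them contributes exactly 1 to this sum.

Suppose that $m\ge3$. Each shore of a non-inner cut of $\mathcal B$ is a union of at least two paths. Being cross-free, these cuts are represented by a tree $T$. Its leaves are the paths, and its other vertices, which we call *nodes*, have degree at least 3. The edges between nodes correspond to the non-inner cuts, so there are at most $m-3$ of these cuts. This is a version of the Laminar Basis Tree of [3] in which each path has become a leaf.

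The following count adapts the argument behind the bound $|E_x|\le2n-3$ of Boyd and Pulleyblank [4].

**Proposition 3.1.** *A path system with $m\ge3$ paths has at most $3m-3$ basic links.*

*Proof.* Otherwise there is a vector $d\neq0$, supported on the basic links, that has $d(\delta(v))=0$ at each of the at most $2m$ ends and vanishes on the at most $m-3$ non-inner cuts of $\mathcal B$. Then $d\in\mathcal D$. If $U$ lies inside one path, no link has both ends in $U$, and so $d(\delta(U))=\sum_{v\in U}d(\delta(v))=0$. Thus all members of $\mathcal B$ vanish on $d$, which is impossible for a cobasis. □

Call two paths *close* if in $T$ they are attached to the same node, or to two adjacent nodes that both have degree 3.

**Theorem 3.2.** *Every path system with $m\ge3$ paths contains close paths $P$ and $Q$ such that $\delta(P\cup Q)$ has at most 23 basic links.*

*Proof.* Let $\ell(P)$ be the number of basic links in $\delta(P)$. Since edge values are at most 1, we have $\ell(P)\ge2$. By Proposition 3.1, $\sum_P\ell(P)<6m$.

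Call a node *rich* if at least two leaves are attached to it, and *thin* if it has degree 3 and exactly one leaf is attached to it. Call the other nodes *forks*. We arrange some of the leaves into disjoint groups of pairwise close paths. The leaves at a rich node form one group. Along each maximal chain of thin nodes, we group the leaves in consecutive pairs, leaving out at most one. Let $s$ leaves be grouped and $u$ be ungrouped.

We claim that $u\le3s/2$. If $T$ has only one node, then $u=0$. Otherwise consider the subtree formed by the nodes, and let $r$ be the number of rich nodes. In this subtree, all nodes of degree 1 are rich, thin nodes have degree 2, and forks have degree at least 3. Hence there are at most $r-2$ forks. Suppressing the thin nodes leaves a tree on at most $2r-2$ nodes, so there are at most $2r-3$ maximal chains. Each fork and each chain has at most one ungrouped leaf. Thus $u<3r$, while $s\ge2r$, which proves the claim.

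The sum of $\ell(P)$ over the grouped paths is therefore less than
$$6(s+u)-2u\le12s.$$
Some group has average below 12. Its two members with the smallest values satisfy $\ell(P)+\ell(Q)\le23$. □

We now give three operations. In Lemmas 3.3–3.5, $\mathcal B$ is a laminar cobasis with a path system $\mathcal P$ of $m\ge3$ paths, and $P,Q\in\mathcal P$ are such that $\delta(P\cup Q)$ has at most 23 basic links.

**Lemma 3.3** (Refining). *Suppose $P$ and $Q$ are attached to the same node, of degree at least 4. Then at most 44 pivots lead to a laminar cobasis that has path system $\mathcal P$ and more cuts than $\mathcal B$.*

*Proof.* The branches of $T$ at this node partition $V$ into *parts* $P,Q,C_1,\dots,C_k$ with $k\ge2$, all held by $\mathcal B$. Call a cut *central* if each of its shores is a union of at least two parts. In a laminar cobasis that holds all the parts, every cut either is central or has a shore inside one part. Initially the cobasis has no central cut.

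We first show the following.

$(*)$ *Any laminar cobasis that has path system $\mathcal P$ and holds all the parts has basic links $pw$ and $qw'$ with $p\in P$, $q\in Q$, $w\in C_i$, $w'\in C_j$ and $i\ne j$.*

Let $x$ be its extreme point. From $x(\delta(P\cup Q))=4-2x(P:Q)\ge2$, both $P$ and $Q$ meet edges of $E_x\cap\delta(P\cup Q)$. If $(*)$ fails, all these edges end in a single part $C_i$. But then
$$2=x(\delta(C_i))=x(\delta(P\cup Q))+x(\delta(P\cup Q\cup C_i))\ge4,$$
because $k\ge2$. This proves $(*)$.

While the cobasis has no central cut, take links as in $(*)$ and consider the switch from $pw,qw'$ to $pq,ww'$. The four vertices lie in different parts, so every cut with a shore inside one part is neutral. Hence Theorem 2.4 applies with $\mathcal R=\{pq,ww'\}$. After at most two pivots, either $pw$ or $qw'$ is non-basic, or a central cut has entered.

Only the constraints $pq$ and $ww'$ can leave. Both are links, and neither lies in $\delta(P\cup Q)$. So the path system and all cuts are kept, and every switch but the last reduces the number of basic links in $\delta(P\cup Q)$. That number is at least 2 before each switch. Therefore a central cut enters within 22 switches. □

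**Lemma 3.4** (Rotating). *Suppose $P$ and $Q$ are attached to adjacent nodes of degree 3. Then at most 66 pivots lead to a laminar cobasis that has path system $\mathcal P$, holds $P\cup Q$, has at least as many cuts as $\mathcal B$, and has at most 23 basic links in $\delta(P\cup Q)$.*

*Proof.* Deleting the two nodes from $T$ partitions $V$ into four held parts $P,Q,C_1,C_2$. Define central cuts as before, and note that the proof of $(*)$ applies unchanged. There are now three central cuts,
$$\delta(P\cup Q),\qquad\delta(P\cup C_1),\qquad\delta(P\cup C_2),$$
and $\mathcal B$ contains exactly one of them.

While $\delta(P\cup Q)$ is not in the cobasis, take links as in $(*)$ and consider the switch from $pw,qw'$ to $pq,ww'$. The cut $\delta(P\cup C_i)$ is rising, $\delta(P\cup C_j)$ is neutral, and $\delta(P\cup Q)$ is falling. Cuts with a shore inside one part are neutral. Hence Theorem 2.4 applies with
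$$\mathcal R=\{pq,\ ww',\ \delta(P\cup C_i)\}.$$
After at most three pivots, either $pw$ or $qw'$ is non-basic, or $\delta(P\cup Q)$ has entered.

No inner constraint and no non-central cut leaves, and no link of $\delta(P\cup Q)$ becomes basic. As before, the process ends within 22 switches. The final cobasis contains a central cut and all the non-central cuts of $\mathcal B$. □

**Lemma 3.5** (Merging). *Suppose $\mathcal B$ holds $P\cup Q$. Then at most 24 pivots, in which no cut leaves, lead to a laminar cobasis that has a path system of $m-1$ paths.*

*Proof.* Let $O=V\setminus(P\cup Q)$. Let $p,p'$ be the ends of $P$, named so that $p$ has no more basic links to $O$ than $p'$ has. If $P$ is a single vertex, then $p=p'$ and we put $k_P=0$. Otherwise let $k_P$ be the number of basic links from $p$ to $O$. Define $q,q'$ and $k_Q$ in the same way. Then $k_P+k_Q\le11$.

*Step 1.* If $p\ne p'$, repeat the following while there are basic links $pw$ with $w\in O$ and $vp'$ with $v\in Q$. Consider the switch from $pw,vp'$ to $pv,wp'$. Every non-neutral cut crosses $\delta(P)$, so it cannot belong to a laminar cobasis that holds $P$. By Theorem 2.4 with $\mathcal R=\{pv,wp'\}$, at most two pivots make $pw$ or $vp'$ non-basic.

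No link from $p$ to $O$ or from $p'$ to $Q$ becomes basic, and initially at most $k_P+2$ such links are basic. So after at most $k_P+1$ switches,

(a) all links from $p$ to $O$ are non-basic, or all links from $p'$ to $Q$ are non-basic.

*Step 2.* If $q\ne q'$, repeat the following while $pq'$ is basic and there is a basic link $qw$ with $w\in O$. Apply Theorem 2.4 to the switch from $qw,pq'$ to $qp,wq'$, with $\mathcal R=\{qp,wq'\}$. This time every non-neutral cut crosses $\delta(Q)$. Step 1 made no link between $Q$ and $O$ basic, so after at most $k_Q$ switches,

(b) all links from $q$ to $O$ are non-basic, or $pq'$ is non-basic.

Step 2 preserves (a). In total we have used at most 12 switches, and so at most 24 pivots. Only links have left, so $\mathcal P$ is a path system for the resulting cobasis $\mathcal B'$.

Obtain $\mathcal P'$ by joining $P$ and $Q$ with the edge $pq$. All its paths are held by $\mathcal B'$. To verify condition 2, let $y\in S^n$ be tight for the constraints of $\mathcal B'$ that are inner for $\mathcal P'$. These include the constraints that are inner for $\mathcal P$, so $y$ has value 1 on the old path edges. They also include the non-basic edges in (a) and (b), which are not links of $\mathcal P'$. Moreover $y(\delta(P\cup Q))=2$, and hence $y(P:Q)=1$.

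If $p\ne p'$, then
$$y(p':Q)=1-y(p:Q)=y(p:O),$$
and this quantity is 0 by (a). Thus in every case $y(p:Q)=1$, and no other vertex of $P$ is joined to $Q$ in $E_y$. If $q\ne q'$, then
$$y_{pq'}=1-y_{pq}=y(q:O),$$
and this quantity is 0 by (b). Thus in every case $y_{pq}=1$. □

**Theorem 3.6.** *From any laminar cobasis, fewer than $134n$ pivots lead to a laminar cobasis for a tour.*

*Proof.* Start with the path system of single vertices. While there are at least three paths, choose $P$ and $Q$ by Theorem 3.2 and perform one round as follows.

- If they are attached to the same node, of degree at least 4, apply Lemma 3.3.
- If they are attached to the same node, of degree 3, then $P\cup Q$ is held. Apply Lemma 3.5.
- Otherwise apply Lemma 3.4 and then Lemma 3.5.

No round ends with fewer cuts than it began with. A round of the first kind increases the number of cuts, so there are at most $n-3$ such rounds. Each other round reduces the number of paths by one, so there are $n-2$ of those. The number of pivots is at most
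$$44(n-3)+(66+24)(n-2)<134n.$$

At the end there are two paths. If one of them is a single vertex, the extreme point is a tour. Otherwise the values on the four links form a doubly stochastic $2\times2$ matrix. The extreme point is then a convex combination of two tours, and so equals one of them. □

These pivots can be found in polynomial time. The only step needing comment is Lemma 2.3. The largest $\lambda$ can be computed using minimum cut separation [8]. A point sufficiently close beyond it violates only constraints that become tight at $\lambda$. If it violates no non-negativity constraint, we uncross a minimum cut as in Lemma 2.2 to obtain the entering constraint.

## § 4. An application: Generating all extreme points and bounding the diameter of $S^n$

It remains to connect the cobases of tours. Call a cobasis for a tour *plain* if it contains at most one cut.

**Lemma 4.1.** *A laminar cobasis for a tour with $j\ge1$ cuts is within $j-1$ pivots of a plain cobasis for that tour. Any two plain cobases, for the same or different tours, are within $5n$ pivots of each other.*

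*Proof.* Let $Z$ be the set of the $N$ non-negativity constraints that are tight at a tour $\tau$. A vector of $\mathcal D$ supported on $\tau$ is determined by any one of its entries on $\tau$, so $Z$ has rank at least $N-1$. If a cobasis $\mathcal B$ for $\tau$ has at least two cuts, some member of $Z$ is therefore not spanned by $\mathcal B\cap Z$. It can replace a cut of $\mathcal B$. Repeating this proves the first statement.

Next let $\mathcal B$ and $\mathcal B'$ be plain cobases for $\tau$. If $\mathcal B$ has a cut that is not in $\mathcal B'$, exchange it for a suitable member of $\mathcal B'$. Both cobases now lie in $Z\cup\mathcal B'$, which has at most $N+1$ members and at most one cut. So two pivots in all suffice.

Now suppose that $\tau'$ arises from $\tau$ by a 2-opt move. Then $\tau\cap\tau'$ consists of two disjoint paths, each with at least one edge, and the other four edges of $\tau\cup\tau'$ form a 4-cycle. Choose edges $ab$ and $a'b'$, one on each path. Consider the cuts $\delta(\{a,b\})$ and $\delta(\{a',b'\})$, together with the non-negativity constraints of the edges outside $\tau\cup\tau'$. All of these are tight at both tours. A vector of $\mathcal D$ on which they vanish is zero on both paths and alternates around the 4-cycle. So they have rank $N-1$.

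Take $N-1$ independent constraints among them. Adding an edge of $\tau'\setminus\tau$ gives a laminar cobasis for $\tau$, and adding an edge of $\tau\setminus\tau'$ instead gives one for $\tau'$. These two cobases are one pivot apart, and each is within one pivot of a plain cobasis. Hence at most $2+1+1+1=5$ pivots lead from any plain cobasis for $\tau$ to some plain cobasis for $\tau'$.

Finally, any tour can be turned into any other by at most $n-2$ such moves: fix a first vertex, and repeatedly reverse a segment to bring the next required vertex into place. The total is at most $5(n-2)+2\le5n$ pivots. □

We can now state the main result.

**Theorem 4.2.** *Let $n\ge5$.*

1. *Starting from any plain cobasis, every laminar cobasis, and hence every extreme point of $S^n$, can be generated by at most $140n$ pivots.*
2. *Any two laminar cobases are joined by at most $275n$ pivots.*
3. *The diameter of $S^n$ is at most $269n$.*

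*Proof.* The reverse of a pivot is a pivot. By Theorem 3.6 and Lemma 4.1, every laminar cobasis is within $135n$ pivots of a plain one, and any two plain ones are within $5n$ pivots. With Theorem 2.1, this proves the first two statements.

For the third, every extreme point is within distance $134n$ of a tour. By the proof of Lemma 4.1, any two tours are within distance $n-2$. □

We turn to lower bounds. Let $H$ be a 3-edge-connected simple cubic graph on $k$ vertices, and let $n=3k$. Replace each vertex of $H$ by a triangle, attaching one of its three edges to each corner. Let $x^H$ have value $1/2$ on the triangle edges, value 1 on the edges of $H$, and value 0 elsewhere.

For $U\subset V$, let $U^*\subseteq V(H)$ consist of the triangles with at least two corners in $U$. A triangle split by $U$ contributes 1 to $x^H(\delta(U))$. Moving its lone corner across the cut removes this contribution and adds at most 1. Hence
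$$x^H(\delta(U))\ge|\delta_H(U^*)|.\tag{4.1}$$
The right-hand side is at least 3 unless, possibly after complementing, $U^*=\emptyset$. In that case $x^H(\delta(U))$ equals $|U|$ plus the number of edges of value 1 leaving $U$. It follows that $x^H\in S^n$, and that its only tight cut constraints are the $n/2$ cuts $\delta(\{a,b\})$ with $x^H_{ab}=1$.

Let $\mathcal B_H$ be the set of all constraints tight at $x^H$. It has $|E|-3n/2+n/2=N$ members. For a triangle $\Delta$, let $\mathcal B_\Delta$ consist of those members that fix an edge meeting $\Delta$ at 0 or at 1. Each constraint lies in at most two of the sets $\mathcal B_\Delta$. Any solution of (1.1) that is tight for $\mathcal B_\Delta$ agrees with $x^H$ on every edge meeting $\Delta$. Thus $x^H$ is an extreme point, and $\mathcal B_H$ is its only cobasis.

**Proposition 4.3.** *For every $n\ge12$ divisible by 6, some extreme point of $S^n$ has a unique cobasis, and at least $n/6$ pivots are needed to get from it to a cobasis for a tour.*

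*Proof.* A graph $H$ as above exists for every even $k\ge4$. A cobasis for a tour must omit a member of each of the $k$ sets $\mathcal B_\Delta$. So it omits at least $k/2=n/6$ members of $\mathcal B_H$. □

Proposition 4.3 counts degenerate pivots, so it does not bound the diameter. The same points do show that the diameter of $S^n$, unlike that of the convex hull of the tours, is unbounded.

**Proposition 4.4.** *For all sufficiently large $n$ divisible by 6, some extreme point of $S^n$ has distance at least $\frac1{11}\log_2(n/3)$ from every tour.*

*Proof.* Almost every cubic graph on $k$ vertices is 3-connected [15] and satisfies $|\delta_H(X)|\ge|X|/6$ whenever $|X|\le k/2$ [2]. Choose such an $H$ and put $x=x^H$. If $x(\delta(U))\le4$, then $U$ splits at most four triangles. By (4.1), either $U$ or its complement then has at most $3\cdot24+4=76$ vertices.

Call a triangle $\Delta$ *broken* at $y$ if $y$ is not tight for all of $\mathcal B_\Delta$, and let $b(y)$ be the number of broken triangles. Let $y$ and $y'$ be adjacent extreme points with midpoint $z$, and write $b=b(y)$. Let $W$ be the set of the $3b$ corners of the triangles broken at $y$. Then $y$ agrees with $x$ on all edges with an end outside $W$.

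Let $a=|E_z\setminus E_x|$, and let $c$ be the number of edges with $x_e=1>z_e$. Every constraint tight at $z$ is tight at both $y$ and $y'$. In particular, $b(y')\le2(a+c)$.

The constraints tight at $z$ have rank $N-1$. So Theorem 2.1 gives a cross-free family $\mathcal L$ of cuts tight at $z$ with $|E_z|\le n+1+|\mathcal L|$. Put $t=|\mathcal L\setminus\mathcal B_H|$. We have $|\mathcal L|\le n/2-c+t$ and $|E_z|\ge3n/2-9b/2+a$. Therefore
$$a+c\le1+9b/2+t.$$

Each of the $t$ cuts is tight at $y$ but not at $x$, so both of its shores meet $W$. Being cross-free, these cuts induce at most $2|W|=6b$ different bipartitions of $W$. The cuts inducing one given bipartition have nested shores $U_0\subset\dots\subset U_j$. For $i\ge1$, the set $U_i\setminus U_0$ avoids $W$, and so
$$x(\delta(U_i\setminus U_0))=y(\delta(U_i\setminus U_0))\le4.$$
These $j$ sets have different sizes, which gives $j\le152$. Thus $t\le153\cdot6b$, and $b(y')\le2+1845b$.

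It follows that $b(\cdot)+1$ grows by a factor of less than $2^{11}$ along each edge of $S^n$. It equals 1 at $x$ and $k+1$ at every tour. □

We close with the limits of these results. Theorem 4.2 and Proposition 4.3 determine the order of the number of pivots needed to connect laminar cobases, although we have not tried to optimize the constants. The order of the diameter itself is left between $\log n$ and $n$. Our pivots use edges outside the initial support, so the upper bounds concern the complete graph and not the faces obtained by forbidding edges. The pivots also ignore the costs, and so they give neither a running time for the simplex method nor a bound on the integrality gap.
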